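\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\hX}{\hat X}
\newcommand{\hY}{\hat Y}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Random semidefinite games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a generic zero-sum matrix game, both players mix the same number of pure strategies. We ask how many pure strategies are mixed in a typical semidefinite zero-sum game, that is, we ask for the ranks of the optimal strategies when the payoff tensor is Gaussian.

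For every format $m\times n$, we express the joint law of the optimal strategies and the value exactly in terms of two independent GOE matrices. For these games, this replaces Gordon's min-max inequality by an identity.

The identity reveals behavior that matrix games do not have. In square games, both ranks are $n/2$ up to fluctuations of order $\sqrt{\log n}$, and with high probability they differ. The strategy of the smaller player becomes positive definite when $n/m$ passes a constant $\gamma_c\approx4.95$. For $m\ll n\ll m^6$, the strategy of the larger player has rank asymptotic to $(125m^6/(144\pi^2n))^{1/5}$, and for $n\gg m^6$ it is pure. In the critical window, we find the limit law of the rank in terms of the Airy point process.
\end{abstract}

\maketitle

\section{Introduction}

In a zero-sum matrix game with generic payoffs, each player has a unique optimal strategy, and the two strategies have supports of equal size. Thus a player cannot randomize less than her opponent, however many additional strategies she has.

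Ickstadt, Theobald and Tsigaridas \cite{itt} introduced \emph{semidefinite games}, with the strategy spaces
\[
\cX=\{X\in\sym_m: X\succeq0,\ \tr X=1\},\qquad
\cY=\{Y\in\sym_n: Y\succeq0,\ \tr Y=1\},
\]
where $\sym_n$ is the space of real symmetric $n\times n$-matrices. In the zero-sum case, player~2 pays
\[
\sum_{i,j,k,l}X_{ij}A_{ijkl}Y_{kl}
\]
to player~1. The pure strategies are the matrices of rank one, so the rank of a strategy is the least number of pure strategies needed to play it. It is shown in \cite{itt} that the optimal strategies solve a dual pair of semidefinite programs, and it is remarked there that they are unique for generic~$A$.

We ask what these unique strategies typically look like. Let the $A_{ijkl}$ be independent standard normal variables. \emph{What are the ranks of the optimal strategies, and how large must a player be to play optimally without randomizing?}
\smallskip

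The question is related to three lines of work.
\smallskip

\noindent
(1) Random matrix games go back to Goldman \cite{goldman} and Cover \cite{cover}. Their supports were studied by Faris and Maier \cite{faris-maier}, by Berg and Engel \cite{berg-engel} with the replica method, and by Jonasson \cite{jonasson}. Brandl \cite{brandl} showed that the support in a random symmetric game is uniformly distributed over the sets of odd size. See Cosson and Massouli\'e \cite{cosson-massoulie} for recent results on the value. Formulas of Kac--Rice type, from which we also start, were used to count equilibria of random bimatrix games in \cite{berg-weigt,mclennan-berg}.
\smallskip

\noindent
(2) The rank of the solution of a generic semidefinite program is confined to an interval by Pataki's inequalities \cite{aho,nrs,pataki}. Closest to our question, Amelunxen and B\"urgisser \cite{amelunxen-buergisser} expressed the distribution of this rank, for Gaussian programs in standard form, through the curvature measures of the semidefinite cone. Those programs intersect one cone with a uniformly oriented subspace. The program of a game couples two cones and has fixed trace constraints, so it is not of that kind. For semidefinite games, Ickstadt, Theobald, Tsigaridas and Varvitsiotis \cite{ittv} study Lemke--Howson paths under a non-degeneracy condition which makes the two ranks in an equilibrium equal.
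\smallskip

\noindent
(3) Gordon's inequality \cite{gordon} and its convex form \cite{toh} compare the value of a Gaussian min-max problem with the value of an auxiliary problem built from two Gaussian vectors. Such comparisons locate an optimizer up to a small distance. With further work they can give the limiting proportion of its non-zero coordinates \cite{miolane-montanari}. They are not designed to distinguish rank $1$ from rank $2$, or rank $m$ from rank $m-1$.
\smallskip

\noindent
{\bf Our contributions.}
1. We prove that the solution of a Gaussian semidefinite game has exactly the law of the solution of Gordon's auxiliary problem, after an explicit reweighting. The weight requires two random ``dimensions'' to coincide, which is the semidefinite counterpart of equal support sizes. See Theorem~\ref{th:law}.
\smallskip

\noindent
2. In a Gaussian symmetric game, the optimal strategy is the normalized positive part of a GOE matrix, conditioned on odd dimension. This is a semidefinite version of Brandl's theorem. See Theorem~\ref{th:symmetric}.
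\smallskip

\noindent
3. For bounded $n/m$, we determine the asymptotic ranks and a sharp threshold for a positive definite optimal strategy. In square games, the probability of equal ranks tends to zero. Hence so does the probability that the game is non-degenerate in the sense of \cite{ittv}. See Theorems~\ref{th:proportional} and~\ref{th:square}.
\smallskip

\noindent
4. For $n/m\to\infty$, we determine the asymptotic rank of the larger player in all regimes. The threshold for a pure optimal strategy is $n\asymp m^6$. See Theorem~\ref{th:large}.
\smallskip

Section~\ref{se:notation} fixes notation and lists the facts on random matrices that we use. Section~\ref{se:law} proves the exact formula, and Section~\ref{se:symmetric} its symmetric version. Sections~\ref{se:comparable} and~\ref{se:large} contain the asymptotic results, and Section~\ref{se:outlook} some open questions.

\section{Notation}\label{se:notation}

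Throughout, $2\le m\le n$, $M=\binom{m+1}2$ and $N=\binom{n+1}2$. We use the Frobenius product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ on $\sym_n$, and write $\|\cdot\|_{\op}$ for the operator norm. The subspace of traceless matrices is $\cT_n$, and $Z^\circ$ is the orthogonal projection of $Z$ onto it. The matrix $Z_+$ arises from $Z$ by replacing the negative eigenvalues by zero.

We view a payoff tensor as a linear map $A:\sym_n\to\sym_m$ with adjoint $A^*$, so that the payoff is $\langle X,AY\rangle$. The map $Y'\mapsto\langle Y,Y'\rangle X$ is written $XY^*$. In the \emph{Gaussian game} of the introduction, the matrix of $A$ in any orthonormal bases has independent standard normal entries. We denote its optimal strategies by $X^\star,Y^\star$ and its value by $V$. \emph{With high probability} means with probability tending to one as $n\to\infty$. The letters $c,C$ denote positive constants independent of $m$ and $n$.

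A \emph{GOE matrix} is a standard Gaussian vector $Z\in\sym_n$. Let $z_1>\dots>z_n$ be its eigenvalues, and put
\begin{equation}\label{eq:edge}
\omega_i=\sqrt2\,n^{1/6}\big(\sqrt{2n}-z_i\big).
\end{equation}
Let $\sigma$ be the semicircle law, with density $\frac2\pi\sqrt{1-t^2}$ on $[-1,1]$. We use the following known results.

\begin{thm}\label{th:goe}
Let $Z\in\sym_n$ be a GOE matrix.

\emph{(a) (\cite{agz,davidson-szarek})} For $t>0$, we have $\|Z\|_{\op}\le\sqrt{2n}+t$ with probability at least $1-2e^{-t^2/2}$. There is a sequence $\varepsilon_n\to0$ such that the following holds with probability at least $1-n^{-10}$: the distribution function of the eigenvalues of $Z/\sqrt{2n}$ is uniformly within $\varepsilon_n$ of that of $\sigma$, and the extreme eigenvalues are within $\varepsilon_n$ of $\pm1$. We then call $Z$ \emph{typical}.

\emph{(b) (\cite{orourke})} If $\delta_n=o(\sqrt{(\log n)/n})$, then $\pi\,(\#\{i:z_i>\delta_n\}-n/2)/\sqrt{\log n}$ converges in law to a standard normal variable.

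\emph{(c) (\cite{rrv,tracy-widom})} For fixed $k$, the vector $(\omega_1,\dots,\omega_k)$ converges in law to $(\Lambda_1,\dots,\Lambda_k)$, where $\Lambda_1<\Lambda_2<\cdots$ is the reflected $\mathrm{Airy}_1$ point process. The limit has a density.

\emph{(d) (\cite{eyy,orourke})} If $k\to\infty$ and $k=o(n)$, then $\omega_k/(3\pi k/2)^{2/3}\to1$ in probability.
\end{thm}

\section{The law of the optimal strategies}\label{se:law}

We first describe the auxiliary model. Each player receives a symmetric matrix and keeps the part of it above a certain level.

\begin{definition}
Let $Z_1\in\sym_m$ and $Z_2\in\sym_n$. Real numbers $\lambda_1,\lambda_2$ are \emph{balanced levels} if the matrices $U_i=(Z_i-\lambda_iI)_+$ are non-zero and
\begin{equation}\label{eq:balanced}
\langle Z_1,U_1\rangle=\|U_1\|\,\|U_2\|=\langle Z_2,U_2\rangle .
\end{equation}
In this case we put
\[
a=\|U_1\|,\qquad b=\|U_2\|,\qquad X=\frac{U_1}{\tr U_1},\qquad Y=\frac{U_2}{\tr U_2}.
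\]
\end{definition}

By Lemma~\ref{le:levels} below, there is at most one pair of balanced levels.

Next, let $Z\in\sym_n$ have eigenvalues $z_1\ge\dots\ge z_n$. For every pair $i\le j$, choose independently a uniform random point $\zeta_{ij}\in[z_j,z_i]$, called a \emph{mark}. The \emph{dimension} $D(Z,\lambda)$ is the number of marks larger than $\lambda$. If $r$ eigenvalues exceed $\lambda$, then $D(Z,\lambda)$ equals $\binom{r+1}2$ plus a sum of independent Bernoulli variables with parameters
\begin{equation}\label{eq:bernoulli}
\frac{z_i-\lambda}{z_i-z_j},\qquad i\le r<j .
\end{equation}

Let $\PP$ be the law of two independent GOE matrices $Z_1\in\sym_m$ and $Z_2\in\sym_n$ with their marks. If balanced levels exist, put $D_i=D(Z_i,\lambda_i)$. Define the measure
\begin{equation}\label{eq:Q}
d\QQ=\sqrt{2\pi}\,(a+b)\,\mathbf 1\{\text{balanced levels exist and }D_1=D_2\}\;d\PP .
\end{equation}

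\begin{thm}\label{th:law}
The Gaussian game almost surely has unique optimal strategies, and $\QQ$ is a probability measure. Moreover:
\begin{enumerate}
\item The law of $(X^\star,Y^\star,V)$ is the law of $\big(X,\,Y,\,(b-a)\|X\|\|Y\|\big)$ under $\QQ$.
\item Under $\QQ$, conditionally on $D_1=d\ge2$, the law of $ab$ is a mixture of the Gamma distributions with scale $1$ and shapes $d$ and $d-1$.
\end{enumerate}
\end{thm}

\begin{rem}
Balanced levels make $(X,Y)$ a stationary point on $\cX\times\cY$ of Gordon's auxiliary function $\|Y\|\langle Z_1,X\rangle-\|X\|\langle Z_2,Y\rangle$, with value $(b-a)\|X\|\|Y\|$. The marks encode the elementary symmetric functions of principal curvatures, which also underlie \cite{amelunxen-buergisser}.
\end{rem}

We prepare the proof with three lemmas.

\begin{lemma}\label{le:levels}
For a symmetric matrix $Z$ and $\lambda<z_1$, let $U=(Z-\lambda I)_+$ and $\varphi(\lambda)=\langle Z,U\rangle/\|U\|$. Then $\varphi$ is non-decreasing for $\lambda\le0$ and non-increasing for $\lambda\ge0$.

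A pair $(Z_1,Z_2)$ has at most one pair of balanced levels. They satisfy
\begin{equation}\label{eq:levels}
\lambda_1=(b-a)\|X\|,\quad \lambda_2=(a-b)\|Y\|,\quad a\le\|(Z_2)_+\|,\quad b\le\|(Z_1)_+\|,
\end{equation}
and $\lambda_1$ has the sign of $\|(Z_1)_+\|-\|(Z_2)_+\|$.
\end{lemma}

\begin{proof}
Let $\tau=\tr U$ and $r=\rank U$. Away from the eigenvalues, $\tau'=-r$ and $\|U\|'=-\tau/\|U\|$. Since $\varphi=\|U\|+\lambda\tau/\|U\|$, we get
\[
\varphi'(\lambda)=-\lambda\,\frac{r\|U\|^2-\tau^2}{\|U\|^3}.
\]
The Cauchy--Schwarz inequality gives the monotonicity.

Equation~\eqref{eq:balanced} says that $b=\varphi_1(\lambda_1)$ and $a=\varphi_2(\lambda_2)$. The formula for $\varphi$ and the bound $\varphi\le\|Z_+\|$ yield~\eqref{eq:levels}. If $\lambda_1<0<\lambda_2$, then $\|(Z_1)_+\|<a\le\|(Z_2)_+\|$. The opposite signs give the opposite inequality, and $\lambda_1=\lambda_2=0$ gives equality. So the signs are determined by $(Z_1,Z_2)$.

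Consider two balanced pairs, say with $\lambda_1,\tilde\lambda_1<0$. If $\lambda_1<\tilde\lambda_1$, then $a>\tilde a$. On the other hand, monotonicity gives successively $b\le\tilde b$, $\lambda_2\ge\tilde\lambda_2$ and $a\le\tilde a$, a contradiction. Hence $\lambda_1=\tilde\lambda_1$. Then $b=\tilde b$, and so $\lambda_2=\tilde\lambda_2$.
\end{proof}

The next lemma is the usual parametrization of a normal bundle by the nearest point map. For $W\in\cT_m$, let $\theta$ be the unique number such that $X=(W-\theta I)_+$ has trace one, and put $G_0=W-X^\circ$. We call $W$ \emph{regular} if $W-\theta I$ is invertible. The regular points form an open semialgebraic set. Its complement meets every ray from the origin in finitely many points, and hence has smaller dimension.

\begin{lemma}\label{le:chart}
The map $W\mapsto(X,G_0)$ is a bijection from $\cT_m$ onto the set of pairs in $\cX\times\cT_m$ for which $X$ maximizes $\langle G_0,\cdot\rangle$ on $\cX$.

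Let $W$ be regular. Choose an orthonormal basis of $\R^m$ in which $W-\theta I$ is diagonal, with entries $x_1,\dots,x_r>0$ and $-g_{r+1},\dots,-g_m<0$. Then $W\mapsto X$ is smooth near $W$, and its derivative $P$ is a self-adjoint map of $\cT_m$ with
\begin{itemize}
\item eigenvalue $1$ on the traceless matrices in the upper left $r\times r$-block,
\item eigenvalue $x_i/(x_i+g_j)$ on $e_ie_j^T+e_je_i^T$ for $i\le r<j$,
\item eigenvalue $0$ on the orthogonal complement of these matrices.
\end{itemize}
\end{lemma}

\begin{proof}
A strategy maximizes $\langle G_0,\cdot\rangle$ if and only if its range lies in the top eigenspace of $G_0$. This holds for our pair, because $W-X=\theta I-(\theta I-W)_+$. The inverse map is $W=G_0+X^\circ$.

At an invertible diagonal matrix, the derivative of $Z\mapsto Z_+$ multiplies the entries by the divided differences of $t\mapsto t_+$, see \cite[Section~V.3]{bhatia}. We apply it to $dW-d\theta\,I$. The trace condition determines $d\theta$ so that the upper left block becomes traceless.
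\end{proof}

For $W=(W_1,W_2)\in\cT_m\times\cT_n$, let $(X,G_0)$ and $(Y,H_0)$ be the corresponding pairs. Write
\[
r=\rank X,\quad p=\|X\|,\quad \hX=X/p,\quad u_1=rp^2-1,
\]
and define $s,q,\hY,u_2$ from $Y$ in the same way. By Lemma~\ref{le:chart}, the pairs of optimal strategies correspond bijectively to the zeros of
\[
F_A(W)=\big(G_0-(A\hY)^\circ,\ H_0+(A^*\hX)^\circ\big).
\]
For fixed $W$, decompose
\[
A=\nu\hX\hY^*+g\hY^*+\hX h^*+A_\perp
\]
with independent standard Gaussians $\nu\in\R$, $g\in\hX^\perp$, $h\in\hY^\perp$ and $A_\perp\in\hX^\perp\otimes\hY^\perp$. Given $W$ and $\nu$, let $G$ and $H$ be the unique matrices with
\begin{equation}\label{eq:GH}
G^\circ=G_0,\quad\langle G,\hX\rangle=\nu,\qquad H^\circ=H_0,\quad\langle H,\hY\rangle=-\nu .
\end{equation}
Then $F_A(W)=0$ means $g=G-\nu\hX$ and $h=-H-\nu\hY$, and in that case the value of the game is $\nu pq$. The projection $\hX^\perp\to\cT_m$ has Jacobian $\langle\hX,I/\sqrt m\rangle=1/(p\sqrt m)$. Therefore $(F_A(W),\nu)$ is a non-degenerate Gaussian vector, and its density at $(0,\nu)$ is
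\begin{equation}\label{eq:density}
\rho(W,\nu)=\frac{\sqrt{mn}\;pq}{(2\pi)^{(M+N-1)/2}}\exp\Big(-\frac{\|G\|^2+\|H\|^2-\nu^2}2\Big).
\end{equation}

Suppose that $W_1$ and $W_2$ are regular, with derivatives $P_1$ and $P_2$. Fix orthonormal eigenbases as in Lemma~\ref{le:chart}. Let $K$ and $L$ be random subsets of these two bases, where each vector is included independently with probability equal to its eigenvalue.

\begin{lemma}\label{le:jacobian}
With $\Delta=1+\nu^2u_1u_2/t$, we have
\[
\E\big[\,|\det DF_A(W)|\;\big|\;F_A(W)=0,\ \nu\big]
=\sum_{k\ge0}\frac{\Pr(|K|=|L|=k)}{rs\,p^2q^2}\int_0^\infty\Big(\frac t{pq}\Big)^k\Delta\,e^{-t}\,dt .
\]
\end{lemma}

\begin{proof}
In the basis of Lemma~\ref{le:chart}, the matrix $G$ is diagonal, and it is scalar on the range of $X$. Hence it is orthogonal to the image of $P_1$, that is, $\langle G,dX\rangle=0$. Likewise, $\langle H,dY\rangle=0$. Put $B=A_\perp-\nu\hX\hY^*$. Since $d\hY$ is the projection of $dY/q$ onto $\hY^\perp$,
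\[
A\,d\hY=\frac{A_\perp dY+\langle h,dY\rangle\hX}q=\frac{B\,dY}q,
\qquad\text{and similarly}\qquad A^*d\hX=\frac{B^*dX}p .
\]
After compressing $B$ to the traceless matrices, this gives
\[
DF_A(W)=\begin{pmatrix}1-P_1&-BP_2/q\\ B^*P_1/p&1-P_2\end{pmatrix}.
\]
In the eigenbases, each column is a convex combination of the corresponding columns of the identity and of $\left(\begin{smallmatrix}0&-B/q\\B^*/p&0\end{smallmatrix}\right)$. By multilinearity,
\begin{equation}\label{eq:expansion}
\det DF_A(W)=\E_{K,L}\big[\mathbf 1\{|K|=|L|\}\,(pq)^{-|K|}\det(B_{KL})^2\big]\ \ge\ 0,
\end{equation}
where $B_{KL}$ is the submatrix with rows $K$ and columns $L$.

Let $|K|=|L|=k\ge1$, and let $\alpha$ and $\beta$ be the lengths of the projections of $\hX$ and $\hY$ onto the spans of $K$ and $L$. The matrix $\hX$ lies in the upper left $r\times r$-block. The set $K$ consists of a basis of the traceless part of this block and of vectors orthogonal to the block. Hence $1-\alpha^2=1/(rp^2)$, and similarly $1-\beta^2=1/(sq^2)$.

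Choose orthonormal bases of the two spans whose first vectors point along these projections. Then $B_{KL}$ arises from a standard Gaussian $k\times k$-matrix by multiplying the first row by $\sqrt{1-\alpha^2}$, multiplying the first column by $\sqrt{1-\beta^2}$, and subtracting $\nu\alpha\beta$ from the corner entry. Thus
\[
\E\det(B_{KL})^2=k!\,(1-\alpha^2)(1-\beta^2)+(k-1)!\,\nu^2\alpha^2\beta^2
=\frac1{rs\,p^2q^2}\int_0^\infty t^k\Delta\,e^{-t}\,dt .
\]
The case $k=0$ occurs only for $r=s=1$. Then $p=q=\Delta=1$, and the first and last expressions both equal $1$.
\end{proof}

We can now prove Theorem~\ref{th:law}.

\begin{proof}
The semialgebraic set $\{(A,W):F_A(W)=0\}$ has affine fibers of codimension $M+N-2=\dim(\cT_m\times\cT_n)$ over the points $W$. Its part over the non-regular points has dimension less than $MN$. So for almost all $A$, all zeros of $F_A$ are regular. The remaining part is a smooth manifold of dimension $MN$. By Sard's theorem, for almost all $A$ the derivative of $F_A$ is invertible at all zeros, and so they are isolated. The optimal pairs form a non-empty convex set and correspond homeomorphically to the zeros. Hence there is exactly one.

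We apply the Kac--Rice formula \cite[Chapter~6]{azais-wschebor}, which here is the coarea formula for the two projections of this manifold. For measurable $f\ge0$, it gives
\[
\E f(X^\star,Y^\star,V)=\iint f(X,Y,\nu pq)\,\rho(W,\nu)\,
\E\big[\,|\det DF_A(W)|\,\big|\,F_A(W)=0,\nu\big]\,d\nu\,dW .
\]
We insert Lemma~\ref{le:jacobian} and substitute
\[
t=ab,\qquad\nu=b-a,\qquad a=p\tau_1,\qquad b=q\tau_2 .
\]
For fixed $W$, this is a bijection between $(t,\nu)\in(0,\infty)\times\R$ and $(\tau_1,\tau_2)\in(0,\infty)^2$, with $dt\,d\nu=(a+b)\,pq\,d\tau_1d\tau_2$. Define
\[
Z_1=G+a\hX,\qquad Z_2=H+b\hY .
\]
By~\eqref{eq:GH}, we have $\|Z_1\|^2+\|Z_2\|^2=\|G\|^2+\|H\|^2-\nu^2+2t$. Hence $\E f(X^\star,Y^\star,V)$ equals
\begin{equation}\label{eq:middle}
\sum_k\int f\cdot\sqrt{2\pi}\,(a+b)\,
\frac{e^{-(\|Z_1\|^2+\|Z_2\|^2)/2}}{(2\pi)^{(M+N)/2}}\,
\frac{\sqrt{mn}\,\Delta}{rs}\,(\tau_1\tau_2)^k\Pr(|K|=|L|=k)\,dW\,d\tau_1d\tau_2 .
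\end{equation}

It remains to pass to the variables $(Z_1,Z_2)$. The top eigenvalues of $G$ and $H$ are $\lambda_1=\nu p$ and $\lambda_2=-\nu q$. Thus
\[
(Z_1-\lambda_1I)_+=a\hX=\tau_1X,\qquad (Z_2-\lambda_2I)_+=b\hY=\tau_2Y,
\]
and~\eqref{eq:GH} shows that these levels are balanced. Conversely, balanced levels determine $X,Y,a,b$ as well as $G=Z_1-U_1$ and $H=Z_2-U_2$, and these satisfy $\langle G,\hX\rangle=b-a=-\langle H,\hY\rangle$. By Lemma~\ref{le:levels}, the map $(W,\tau_1,\tau_2)\mapsto(Z_1,Z_2)$ is therefore a semialgebraic bijection onto the set of pairs that have balanced levels. The non-regular points are mapped to a null set. We compute the Jacobian in two steps.

First fix $\tau_1,\tau_2$ and replace $W_i$ by $Z_i^\circ$. Since $Z_1^\circ=G_0+\tau_1X^\circ$, the derivative is $1-P_1+\tau_1P_1$. For every subset $K_0$ of the eigenbasis,
\[
\tau_1^{|K_0|}\Pr(K=K_0)=\det(1-P_1+\tau_1P_1)\Pr(K'=K_0),
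\]
where $K'$ is defined like $K$, with each inclusion probability $\kappa$ replaced by $\tau_1\kappa/(1-\kappa+\tau_1\kappa)$. This replacement fixes $0$ and $1$, and it turns $x_i/(x_i+g_j)$ into $\tau_1x_i/(\tau_1x_i+g_j)$. The eigenvalues of $Z_1-\lambda_1I$ are $\tau_1x_i$ and $-g_j$, so these are the parameters~\eqref{eq:bernoulli}. Hence $|K'|+1$ has the law of $D_1$. With the same argument for player~2,
\[
(\tau_1\tau_2)^k\Pr(|K|=|L|=k)\,dW=\Pr(D_1=D_2=k+1)\,dZ_1^\circ\,dZ_2^\circ .
\]

Now fix $Z_1^\circ,Z_2^\circ$ and replace $(\tau_1,\tau_2)$ by the remaining orthonormal coordinates $\xi_1=\tr Z_1/\sqrt m$ and $\xi_2=\tr Z_2/\sqrt n$. Define $\theta_i$ by $\tr(Z_i^\circ-\theta_iI)_+=\tau_i$. Then
\[
\xi_1/\sqrt m=\nu p-\theta_1,\qquad\xi_2/\sqrt n=-\nu q-\theta_2 .
\]
Here $\theta_1$, $a$ and $p=a/\tau_1$ depend only on $\tau_1$, with derivatives $-1/r$, $1/(rp)$ and $-u_1/(ra)$. The same holds for player~2, and $\nu=b-a$. Therefore
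\[
\Big|\det\frac{\partial(\xi_1,\xi_2)}{\partial(\tau_1,\tau_2)}\Big|
=\sqrt{mn}\;\Big|\det\begin{pmatrix}-\nu u_1/(ra)&p/(sq)\\ q/(rp)&\nu u_2/(sb)\end{pmatrix}\Big|
=\frac{\sqrt{mn}\,\Delta}{rs}.
\]
This is precisely the factor left in~\eqref{eq:middle}. So~\eqref{eq:middle} equals $\int f\,d\QQ$, which proves~(1). Taking $f=1$ shows that $\QQ$ is a probability measure.

These changes of variables identify the $\QQ$-law of $(Z_1,Z_2,D_1)$ with a law on $(W,\nu,k,t)$, where $D_1=k+1$ and $ab=t$. Its density depends on $t$ only through the factor $(t^k+\nu^2u_1u_2t^{k-1})e^{-t}$. Since $u_1,u_2\ge0$, this proves~(2).
\end{proof}

As a first consequence, we obtain the analog of Pataki's interval for games.

\begin{cor}
Let $1\le r\le m$ and $1\le s\le n$. The pair $(\rank X^\star,\rank Y^\star)$ equals $(r,s)$ with positive probability if and only if
\[
-r(m-r)\ \le\ \binom{r+1}2-\binom{s+1}2\ \le\ s(n-s).
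\]
\end{cor}

\begin{proof}
Every pair of ranks occurs on a non-empty open set of regular points $W$. By~\eqref{eq:middle}, it has positive probability if and only if $|K|=|L|$ is possible.
\end{proof}

\begin{example}
The proof also applies to Gaussian matrix games. The $Z_i$ are then vectors, and $D_1,D_2$ are the support sizes. As a check, we compute the probability of a pure saddle point. Here $b$ and $a$ are the largest entries of $Z_1$ and $Z_2$, and the other entries lie below $\nu=b-a$ and $-\nu$, respectively. With the normal distribution function $\Phi$, we obtain
\[
\frac{mn}{\sqrt{2\pi}}\int_0^\infty\!\!\int_0^\infty(a+b)\,e^{-(a^2+b^2)/2}\,\Phi(\nu)^{m-1}\Phi(-\nu)^{n-1}\,da\,db
=\frac{m!\,n!}{(m+n-1)!},
\]
by substituting $t=ab$. This is Goldman's formula \cite{goldman}.
\end{example}

\section{Symmetric games}\label{se:symmetric}

A game on $\sym_n\times\sym_n$ is \emph{symmetric} if $A^*=-A$. The semidefinite Dantzig games of \cite{itt} belong to this class. In the \emph{Gaussian symmetric game}, the entries of $A$ above the diagonal, in an orthonormal basis of $\sym_n$, are independent standard normal variables.

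\begin{thm}\label{th:symmetric}
The Gaussian symmetric game almost surely has a unique optimal strategy. It has the law of $Z_+/\tr Z_+$, where $Z$ is a GOE matrix conditioned on the event that $D(Z,0)$ is odd. This event has probability $1/2$. The rank of the optimal strategy is asymptotically normal with mean $n/2$ and variance $\pi^{-2}\log n$.
\end{thm}

\begin{proof}
A strategy is optimal if and only if it is a best response to itself. So the optimal strategies correspond to the zeros of $F_A(W)=G_0-(A\hX)^\circ$ on $\cT_n$. Write $A=G\hX^*-\hX G^*+A_\perp$, where $G=A\hX$ is a standard Gaussian vector in $\hX^\perp$. The density of $F_A(W)$ at zero is $(2\pi)^{-(N-1)/2}\sqrt n\,p\,e^{-\|G\|^2/2}$, evaluated at the matrix $G\in\hX^\perp$ with $G^\circ=G_0$. Uniqueness follows as in Theorem~\ref{th:law}.

At a zero we have $A\,d\hX=A_\perp dX/p$. As in~\eqref{eq:expansion},
\[
\det DF_A(W)=\E_K\big[p^{-|K|}\det((A_\perp)_{KK})\big].
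\]
This minor vanishes if $k=|K|$ is odd. For even $k$ it is a squared Pfaffian, with mean
\[
(1-\alpha^2)\,(k-1)!!=\frac1{rp^2}\cdot\frac2{\sqrt{2\pi}}\int_0^\infty a^ke^{-a^2/2}\,da .
\]
Put $a=p\tau$ and $Z=G+a\hX$. The top eigenvalue of $G$ is $0$, so $Z_+=\tau X$. The map $(W,\tau)\mapsto Z$ is a bijection onto $\{Z:Z_+\ne0\}$, and the Kac--Rice formula gives
\[
\E f(X^\star)=2\sum_{k\text{ even}}\int f(X)\,\frac{e^{-\|Z\|^2/2}}{(2\pi)^{N/2}}\,\frac{\sqrt n}r\,\tau^k\Pr(|K|=k)\,dW\,d\tau .
\]
As before, $\tau^k\Pr(|K|=k)\,dW=\Pr(D(Z,0)=k+1)\,dZ^\circ$. For fixed $Z^\circ$, the derivative of $\tr Z/\sqrt n$ with respect to $\tau$ is $\sqrt n/r$. Hence
\[
\E f(X^\star)=2\,\E\big[f(Z_+/\tr Z_+)\,\mathbf 1\{D(Z,0)\text{ odd}\}\big].
\]

Finally, $|2\Pr(D(Z,0)\text{ odd}\mid Z)-1|=\prod|1-2\kappa|$, where $\kappa$ runs through the parameters~\eqref{eq:bernoulli}. For large $n$ and typical $Z$, at least $cn^2$ of them lie in $[\frac14,\frac34]$. So the conditioning changes the law of $Z$ by $o(1)$ in total variation, and Theorem~\ref{th:goe}(b) applies.
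\end{proof}

\begin{example}
If $Z\succ0$, then $D(Z,0)=N$. So a positive definite optimal strategy has positive probability exactly for $n\equiv1,2\pmod4$. For $n=2$, this probability is $2\Pr(Z\succ0)=1-1/\sqrt2$.
\end{example}

\section{Games with players of comparable size}\label{se:comparable}

For $x<1$, put
\[
\mu_k(x)=\int_{t>x}(t-x)^k\,d\sigma(t),\qquad
\psi(x)=\int t\,(t-x)_+\,d\sigma(t)=\mu_2(x)+x\mu_1(x).
\]
For $n/m\to\gamma$, the limit of~\eqref{eq:balanced} is the system
\begin{equation}\label{eq:limit}
\psi(x)=\gamma\sqrt{\mu_2(x)\mu_2(y)}=\gamma^2\psi(y),\qquad x,y<1 .
\end{equation}
Let $y_c\approx0.697$ be the solution of $\psi(y)=5\mu_2(y)$, and let $\gamma_c=1/(2\sqrt{\psi(y_c)})\approx4.95$.

\begin{thm}\label{th:proportional}
Let $n\to\infty$ and $n/m\to\gamma\in[1,\infty)$. Then~\eqref{eq:limit} has a unique solution $(x,y)$, and in probability
\[
\frac{\rank X^\star}m\to\mu_0(x),\qquad
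\frac{\rank Y^\star}n\to\mu_0(y),\qquad
V\to-\frac{y\sqrt{2\gamma\,\mu_2(x)}}{\mu_1(x)} .
\]
With high probability, $X^\star$ is singular if $\gamma<\gamma_c$ and positive definite if $\gamma>\gamma_c$.
\end{thm}

\begin{lemma}\label{le:limit}
For $\gamma\ge1$, the system~\eqref{eq:limit} has a unique solution. Its coordinate $x$ decreases strictly from $0$ to $-\infty$ as $\gamma$ grows, and $x=-1$ for $\gamma=\gamma_c$.
\end{lemma}

\begin{proof}
The function $\psi$ equals $1/4$ for $x\le-1$ and decreases strictly to $0$ on $[-1,1)$. We claim that $R=\psi/\mu_2=1+x\mu_1/\mu_2$ is an increasing bijection $(-\infty,1)\to(0,\infty)$.

For $x\le0$, the computation in Lemma~\ref{le:levels} shows that $\psi/\sqrt{\mu_2}$ is non-decreasing, while $\mu_2$ decreases strictly. For $x\ge0$, we use that $\mu_2$ is log-concave, being a convolution of log-concave functions. Hence $\mu_1/\mu_2=-\frac12(\log\mu_2)'$ is positive and non-decreasing. The limits of $R$ follow from $\mu_2(-\infty)=\infty$ and $\mu_2\le(1-x)\mu_1$.

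The system is equivalent to $R(x)R(y)=1$ and $\gamma^2=\psi(x)/\psi(y)$. The first equation makes $x$ a continuous, strictly decreasing function of $y$, with $x=0$ at $y=0$ and $x\to-\infty$ as $y\to1$. Then $\psi(x)/\psi(y)$ is less than $1$ for $y<0$, and it increases strictly from $1$ to $\infty$ on $[0,1)$. Finally, $\psi(-1)=1/4$ and $R(-1)=1/5$.
\end{proof}

By~\eqref{eq:levels}, we have $a+b\le\|Z_1\|+\|Z_2\|$. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:transfer}
\QQ(E)\le6n\,\PP(E)^{1/2}\qquad\text{for every event }E .
\end{equation}
This is enough to prove Theorem~\ref{th:proportional}.

\begin{proof}
By~\eqref{eq:transfer}, both $Z_1$ and $Z_2$ are typical with high $\QQ$-probability. Take any sequence of typical pairs with balanced levels, and put $x_n=\lambda_1/\sqrt{2m}$ and $y_n=\lambda_2/\sqrt{2n}$. We claim that $(x_n,y_n)\to(x,y)$.

Consider a subsequence with $x_n\le0\le y_n$. The opposite signs are treated in the same way. The bound $a\le\|Z_2\|=O(m)$ shows that $x_n$ is bounded, and $y_n\le1+o(1)$. Dividing~\eqref{eq:balanced} by $2m^2$, we see that every limit point $(x',y')$ satisfies the two equations in~\eqref{eq:limit}. Since $x'\le0$, we have $\psi(x')>0$, which forces $y'<1$. Lemma~\ref{le:limit} proves the claim.

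The limits of the ranks follow from Theorem~\ref{th:law}. By~\eqref{eq:levels}, the value corresponds to $-\lambda_2\|X\|$, and $\sqrt m\,\|X\|\to\sqrt{\mu_2(x)}/\mu_1(x)$. The smallest eigenvalue of $Z_1/\sqrt{2m}$ tends to $-1$. So $X$ is eventually singular if $x>-1$, and eventually positive definite if $x<-1$.
\end{proof}

For square games we have $x=y=0$, and we can be more precise.

\begin{thm}\label{th:square}
Let $m=n$ and $h_n\to\infty$. With high probability, both ranks lie within $h_n\sqrt{\log n}$ of $n/2$, and
\[
|\rank X^\star-\rank Y^\star|\ \ge\ \sqrt{\log n}\,/\,h_n .
\]
\end{thm}

\begin{proof}
For typical pairs with balanced levels, the previous proof gives $\lambda_i=o(\sqrt n)$ and $\|X\|/\|Y\|\to1$. So at least $cn^2$ of the parameters~\eqref{eq:bernoulli} of $D_1$ lie in $[\frac14,\frac34]$. A sum of independent Bernoulli variables with variance $v$ takes each value with probability at most $C/\sqrt v$. Hence $\PP(D_1=D_2\mid Z_1,Z_2)\le C/n$. Since $a+b\le Cn$, we obtain
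\begin{equation}\label{eq:contiguous}
\QQ(E)\le C\,\PP(E)+o(1)\qquad\text{for all events $E$ determined by }(Z_1,Z_2).
\end{equation}

The map $Z\mapsto\|Z_+\|$ is $1$-Lipschitz. So $S=\|(Z_2)_+\|-\|(Z_1)_+\|$ has mean $0$ and variance at most $2$ under $\PP$. If, say, $\lambda_1\le0$, then
\[
\|(Z_1)_+\|^2+2|\lambda_1|\tr(Z_1)_+\ \le\ a^2\ \le\ \|(Z_2)_+\|^2 .
\]
For typical pairs, this gives $|\lambda_1|\le C|S|/\sqrt n$, and~\eqref{eq:levels} gives the same bound for $|\lambda_2|$. So with high $\QQ$-probability, both levels lie in $[-\delta_n,\delta_n]$, where $\delta_n=(\log n)^{1/4}/\sqrt n$.

The rank of $U_i$ then lies between the numbers of eigenvalues of $Z_i$ above $\delta_n$ and above $-\delta_n$. Under $\PP$, these two counts are ordered and satisfy the same limit theorem, Theorem~\ref{th:goe}(b). Hence they differ by $o(\sqrt{\log n})$ in probability. The counts for $Z_1$ and $Z_2$ are independent, so the normalized difference between them has a non-degenerate normal limit. Thus the asserted bounds hold with high $\PP$-probability for all numbers between the respective counts, and~\eqref{eq:contiguous} transfers them to $\QQ$.
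\end{proof}

\section{Games with one large player}\label{se:large}

In a Gaussian matrix game with $m\ge2$ rows, the probability that the column player has a pure optimal strategy tends to zero as $n\to\infty$. In a semidefinite game, it tends to one if she is large enough.

\begin{thm}\label{th:large}
Let $m\ge2$ and $n/m\to\infty$. Then, in probability, $\|mX^\star-I\|_{\op}\to0$ and $V/\sqrt{2n/m}\to-1$. Moreover:
\begin{enumerate}
\item If $n/m^6\to0$, then, in probability,
\[
\rank Y^\star=(1+o(1))\Big(\frac{125\,m^6}{144\,\pi^2\,n}\Big)^{1/5}.
\]
\item If $n/m^6\to\vartheta\in(0,\infty)$, then for every $k\ge1$,
\[
\Pr(\rank Y^\star\le k)\ \to\ \Pr\Big(\sum_{i=1}^k(\Lambda_{k+1}-\Lambda_i)\ge\frac1{2\vartheta^{1/3}}\Big).
\]
\item If $n/m^6\to\infty$, then $Y^\star$ has rank one with high probability.
\end{enumerate}
\end{thm}

These statements depend on the edge of the spectrum of $Z_2$, and~\eqref{eq:transfer} is too crude for them. We show instead that the reweighting has little effect on the law of $Z_2$.

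Let $\cG$ be the event that balanced levels exist, that $Z_2$ is typical, and that
\[
Z_1\text{ is typical}\quad\text{if }n<m^3,\qquad
\|Z_1\|_{\op}\le\sqrt{2m}+3\sqrt{\log n}\quad\text{if }n\ge m^3 .
\]
By Theorem~\ref{th:goe}(a) and~\eqref{eq:transfer}, we have $\QQ(\cG)\to1$. In the rest of the section, $n/m\to\infty$, and $z_1>\dots>z_n$ are the eigenvalues of $Z_2$.

\begin{lemma}\label{le:apriori}
Uniformly on $\cG$,
\[
\lambda_2=(1+o(1))\sqrt{2n},\qquad b=o(a),\qquad\sqrt m\,\|Z_1\|_{\op}=o(a),\qquad\|mX-I\|_{\op}=o(1).
\]
In particular, $U_1=Z_1-\lambda_1I\succ0$ and $D_1=M$ on $\cG$ for large $n$.
\end{lemma}

\begin{proof}
Let $\ell=\sqrt m\,\|Z_1\|_{\op}$. Then $\ell=O(m)$ if $n<m^3$, and $\ell=o(\sqrt n)$ otherwise. In both cases $b\le\|Z_1\|\le\ell=o(n)$. Since $Z_2$ is typical and $b=\|(Z_2-\lambda_2I)_+\|$, this forces $\lambda_2=(1+o(1))\sqrt{2n}$. Hence $\lambda_1<0$, and
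\[
\frac ab=\frac{\langle Z_2,U_2\rangle}{\|U_2\|^2}\ge\frac{\lambda_2}{z_1-\lambda_2}\to\infty .
\]

If $n\ge m^3$, then $a=\langle Z_2,U_2\rangle/\|U_2\|\ge\lambda_2$ gives $\ell=o(a)$. Now let $n<m^3$, and suppose that $a=O(m)$ along a subsequence. Then $\lambda_1/\sqrt{2m}$ has a finite limit point $x\le0$. So $b/a=\langle Z_1,U_1\rangle/\|U_1\|^2$ has the limit point $\psi(x)/\mu_2(x)>0$, a contradiction. Hence $\ell=o(a)$ in this case too.

Finally, $a\le\ell+\sqrt m\,|\lambda_1|$ shows that $\|Z_1\|_{\op}=o(|\lambda_1|)$. This gives the remaining claims.
\end{proof}

\begin{lemma}\label{le:comparison}
Let $J\subset(0,\infty)$ be a compact interval. Put $\eta=\E\max_{t\in J}|1-w^2/t|$, where $w^2$ is chi-squared with $M-1$ degrees of freedom. Uniformly in $J$ and in the Borel set $E\subset\sym_n$,
\[
\QQ(\cG,\ ab\in J,\ Z_2\in E)\ \le\ (1+o(1))\,(1+\eta)\,\PP(Z_2\in E).
\]
\end{lemma}

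\begin{proof}
Write $Z_1=Z_1^\circ+\xi I/\sqrt m$ and $w=\|Z_1^\circ\|$. We fix $Z_1^\circ$ and a typical $Z_2$, and integrate the density~\eqref{eq:Q} over the marks and the standard normal variable $\xi$. Let $\Gamma$ be the set of levels $\lambda_2$ that occur on $\cG\cap\{ab\in J\}$ as $\xi$ varies.

By~\eqref{eq:balanced}, the level $\lambda=\lambda_2$ determines
\[
b(\lambda)=\|(Z_2-\lambda I)_+\|,\qquad t(\lambda)=ab=\sum_iz_i(z_i-\lambda)_+,\qquad a(\lambda)=t/b .
\]
On $\cG$ we have $U_1=Z_1^\circ+\sqrt{a^2-w^2}\;I/\sqrt m$. So the equation $\langle Z_1,U_1\rangle=t$ also determines
\[
\xi(\lambda)=\frac{t-w^2}{\sqrt{a^2-w^2}} .
\]
The density of $\xi$ is at most $1/\sqrt{2\pi}$, and $D_1=M$. Hence our integral is at most
\begin{equation}\label{eq:integral}
\int_\Gamma(a+b)\,|\xi'(\lambda)|\,\Pr\big(D(Z_2,\lambda)=M\big)\,d\lambda .
\end{equation}

For $\lambda>0$, both $a$ and $b$ are non-increasing, by Lemma~\ref{le:levels}. So $|a'|/a\le|t'|/t$. On $\Gamma$ we have $b,w=o(a)$ by Lemma~\ref{le:apriori}. Differentiating $\xi$, we get
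\[
(a+b)\,|\xi'|\le(1+o(1))\big(1+|1-w^2/t|\big)\,|t'| .
\]
Moreover, $|t'|\le s(\lambda)\,z_1$, where $s(\lambda)$ is the number of eigenvalues above $\lambda$. Under $\PP$, the variables $w$ and $Z_2$ are independent. So it suffices to show that
\begin{equation}\label{eq:sojourn}
\int_\Gamma\sqrt{2n}\;s(\lambda)\,\Pr\big(D(Z_2,\lambda)=M\big)\,d\lambda\ \le\ 1+o(1).
\end{equation}

Fix $\delta>0$, and call a pair $e=(i,j)$ with $i<j$ \emph{long} if $z_j\le(1-\delta)\sqrt{2n}$. Let $f_e$ be the density of its mark $\zeta_e$, and let $D_e(\lambda)$ be the number of other marks above $\lambda$. For every $k\ge0$,
\[
\sum_{e\text{ long}}\int f_e(\lambda)\Pr(D_e(\lambda)=k)\,d\lambda
=\sum_{e\text{ long}}\Pr(\zeta_e\text{ is the $(k+1)$-st largest mark})\le1 .
\]
For long $e$ and $\lambda\in\Gamma$, we have $\Pr(\zeta_e>\lambda)\le(z_1-\lambda)/(\lambda-z_j)=o(1)$. Therefore
\[
\Pr(D(Z_2,\lambda)=M)\le\Pr(D_e(\lambda)=M)+o(1)\Pr(D_e(\lambda)=M-1).
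\]
The last two displays give
\[
\int_\Gamma\Big(\sum_{e\text{ long}}f_e(\lambda)\Big)\Pr(D(Z_2,\lambda)=M)\,d\lambda\le1+o(1).
\]
On the other hand, for $\lambda\in\Gamma$,
\[
\sum_{e\text{ long}}f_e(\lambda)\ \ge\ s(\lambda)\sum_{z_j\le(1-\delta)\sqrt{2n}}\frac1{z_1-z_j}
=\sqrt{2n}\;s(\lambda)\Big(\frac12\int_{-1}^{1-\delta}\frac{d\sigma(x)}{1-x}+o(1)\Big).
\]
Since $\int_{-1}^1d\sigma(x)/(1-x)=2$ and $\delta$ is arbitrary, this proves~\eqref{eq:sojourn}.
\end{proof}

We can now prove Theorem~\ref{th:large}.

\begin{proof}
By Theorem~\ref{th:law}, we may work under $\QQ$. The statements on $X^\star$ and on the value $-\lambda_2\|X\|$ follow from Lemma~\ref{le:apriori}.

Rescale the eigenvalues of $Z_2$ as in~\eqref{eq:edge}, and let $\omega_*$ be the level $\lambda_2$ rescaled in the same way. On $\cG$ we have $ab=(1+o(1))\sqrt{2n}\sum_i(z_i-\lambda_2)_+$, that is,
\begin{equation}\label{eq:volume}
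\Omega:=\sum_i(\omega_*-\omega_i)_+=(1+o(1))\,\frac{ab}{n^{1/3}} .
\end{equation}
The rank of $Y$ is the number of $\omega_i$ below $\omega_*$. Hence
\begin{equation}\label{eq:rank}
\rank Y\le k\quad\Longleftrightarrow\quad\Omega\le T_k:=\sum_{i=1}^k(\omega_{k+1}-\omega_i).
\end{equation}

In cases (1) and (2), we have $m\to\infty$. Take $J=[M-M^{3/4},M+M^{3/4}]$. Then $\eta\to0$, and $\QQ(ab\in J)\to1$ by Theorem~\ref{th:law}(2), because $D_1=M$ on $\cG$. Lemma~\ref{le:comparison} gives $\QQ(Z_2\in E)\le\PP(Z_2\in E)+o(1)$ uniformly in $E$. So the total variation distance between the $\QQ$-law of $Z_2$ and the GOE tends to zero. By~\eqref{eq:volume}, we also have
\[
\Omega=(1+o(1))\,\frac{m^2}{2n^{1/3}}\qquad\text{in $\QQ$-probability.}
\]
Statement (2) now follows from~\eqref{eq:rank} and Theorem~\ref{th:goe}(c).

For (1), let $k\to\infty$ with $k=o(n)$. Fix an integer $l$ and apply Theorem~\ref{th:goe}(d) at the indices $k+1$ and $\lceil jk/l\rceil$, $1\le j\le l$. The other $\omega_i$ are bounded by monotonicity and the tightness of $\omega_1$. Letting $l\to\infty$, we obtain, in probability,
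\[
T_k=(1+o(1))\,k\Big(\frac{3\pi k}2\Big)^{2/3}\int_0^1(1-x^{2/3})\,dx
=(1+o(1))\,\frac25\Big(\frac{3\pi}2\Big)^{2/3}k^{5/3}.
\]
The main term equals $m^2/(2n^{1/3})$ at $k_0=(125m^6/(144\pi^2n))^{1/5}$. Our assumptions give $k_0\to\infty$ and $k_0=o(n)$. Applying~\eqref{eq:rank} with $k=\lfloor(1\pm\varepsilon)k_0\rfloor$ proves~(1).

In case (3), $m$ may stay bounded. Fix $\varepsilon\in(0,1)$ and take $J=[\varepsilon M,M/\varepsilon]$, so that $\eta\le1+1/\varepsilon$. Conditionally on $D_1=M\ge3$, Theorem~\ref{th:law}(2) shows that $ab$ has mean at most $M$, and that $1/(ab)$ has mean at most $1/(M-2)\le3/M$. Thus $\QQ(ab\notin J)\le4\varepsilon+o(1)$. On $\cG\cap\{ab\in J\}$ and for large $n$, the inequality $\rank Y\ge2$ implies
\[
\omega_2-\omega_1\le\frac{2M}{\varepsilon\,n^{1/3}}=o(1).
\]
This event has $\PP$-probability $o(1)$ by Theorem~\ref{th:goe}(c). Lemma~\ref{le:comparison} gives $\limsup\QQ(\rank Y\ge2)\le4\varepsilon$, and $\varepsilon$ is arbitrary.
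\end{proof}

\section{Outlook and open questions}\label{se:outlook}

Theorem~\ref{th:proportional} does not decide whether $X^\star$ is positive definite at $\gamma=\gamma_c$. There the level $\lambda_1$ meets the lower edge of the spectrum of $Z_1$, which suggests a transition of Tracy--Widom type. Theorem~\ref{th:law} also contains the exact law of the value, whose fluctuations we have not studied.

Our proofs rely on the orthogonal invariance of the Gaussian distribution. We do not know whether the constant $\gamma_c$ and the threshold $n\asymp m^6$ are the same for other payoff distributions, such as independent signs.

Finally, the zero-sum condition enters through the uniqueness of the solution and the positivity of the determinant in~\eqref{eq:expansion}. Both fail when the two players have independent payoff tensors. It would be interesting to know the typical ranks of the Nash equilibria of such games.

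\end{document}
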